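\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\diam}{\operatorname{diam}}

\title{Splitting a Cluster in Continuous-time\\ Bounded Confidence Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Krasovskii solutions of the scalar continuous-time Hegselmann--Krause model, along which agents who share an opinion may separate. Consider an equilibrium with two clusters, of sizes $n_A\ge2$ and $n_B$, at distance $d$, and let $N=n_A+n_B$. We prove that the least number of agents to be added, so that some solution splits the first cluster, is within absolute constant factors of
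$$\min\{d,n_A\}+(n_A-n_B)_++(n_A^2/N)^{3/4}.$$
For clusters of comparable sizes at a fixed distance, splitting the smaller one thus takes order $N^{3/4}$ agents, whereas $\lceil d\rceil-1$ agents can merge the two.
\end{abstract}

\section{Introduction and Preliminaries}

In bounded confidence models, individuals listen only to those whose opinions are close to their own, and the population ends up divided into clusters. One expects two individuals with the same opinion to agree forever, since they obey the same equation. When the confidence threshold is sharp, however, the equation is discontinuous and this expectation can fail. We measure how large a perturbation is needed to make it fail.

\subsection*{Problem Statement and Contribution}

Finitely many agents have real opinions $x_i(t)$, governed by
\begin{equation}\label{eq:HK}
\dot x_i=\sum_j s(x_j-x_i)(x_j-x_i),\qquad
s(\tau)=\begin{cases}1&\text{if }|\tau|<1\\0&\text{if }|\tau|\ge1.\end{cases}
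\end{equation}
Ceragioli and Frasca~\cite{CF} proved that every Krasovskii solution converges to an equilibrium, that is, to a state in which any two opinions coincide or differ by at least~1. The agents sharing an opinion form a \emph{cluster}. They also proved that strict inequalities between opinions are preserved, and remarked that equalities need not be. Their robustness analysis, which asks whether one added agent can merge two clusters, treats each cluster as a single body.

We ask how far the preservation of order extends to the preservation of clusters. We add $h$ agents to an equilibrium; their initial opinions are ours to choose, but afterwards they obey~\eqref{eq:HK} like everybody else. A solution \emph{splits} a cluster if two of its members have different limits. For every equilibrium with two clusters, Theorem~\ref{th:main} gives, up to absolute constants, the least $h$ for which a given cluster can be split.

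The answer contains the exponent $3/4$, for the following informal reason. Let $n_A\le n_B$. To pass from cluster $A$ to cluster $B$, an agent must first touch $B$, which happens when the clusters are at distance about~1. It can leave $A$ only when they are at distance about $1+n_A/n_B$. The added agents must therefore bring the clusters together and then pull them apart. In the meantime the agent is kept at a distance of order $n_A/n_B$ from its companions, and resists with a force of order $n_A^2/n_B$. Now $h$ agents spread over a length $L$ can exert a force of order $(h/L)^2$, and the time integral of this force is at most of order $hL$. The best choice for a pull of unit duration is $L=h^{1/3}$, which yields a force $h^{4/3}$.

We prove the lower bound, for all solutions, with a nonsmooth Lyapunov function, and match it with a solution made of sliding modes. As a by-product, we find that $\lceil d\rceil-1$ agents can merge two clusters at distance $d$, whatever their sizes. This entails a correction to the robustness condition of~\cite{CF}, explained in Section~\ref{sec:compare}.

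\subsection*{Related Works}

The model of Hegselmann and Krause~\cite{HK} evolves in discrete time. System~\eqref{eq:HK} was studied by Blondel, Hendrickx and Tsitsiklis~\cite{BHT}, who tested its equilibria against an added agent of small weight. Their \emph{proper} solutions preserve equalities by definition. Tay Stamoulas and Rathinam~\cite{SR} extended this test to vector opinions. They point out that identical agents can separate at a discontinuity, and work in situations where this does not occur. The notions of solution are compared in~\cite{PR,CFPR}, with many examples of nonuniqueness. Added agents who may choose their opinions at every step are studied, in discrete time, in~\cite{K}. We know of no earlier estimate of the number of agents needed to split a cluster.

Our construction borrows three ideas. Solutions that slide and then leave the discontinuity appear, for three agents, in~\cite[Example~1]{CF} and~\cite[Example~4]{CFPR}. The device that pulls the clusters apart, and its analysis by a discrete heat equation, are adapted from the dumbbell of Wedin and Hegarty~\cite{WH}. Finally, we select unstable solutions by a connectedness argument in the spirit of Wa\.zewski~\cite{W}.

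\subsection*{Notation and Preliminaries}

\subsubsection*{Solutions to ODEs}
Let $S(\tau)$ be $\{1\}$, $[0,1]$ or $\{0\}$ according as $|\tau|<1$, $|\tau|=1$ or $|\tau|>1$. The Krasovskii solutions to~\eqref{eq:HK} are the absolutely continuous functions such that, at almost every time,
\begin{equation}\label{eq:K}
\dot x_i=\sum_j\alpha_{ij}(x_j-x_i)\quad\text{for some}\quad\alpha_{ij}=\alpha_{ji}\in S(x_j-x_i);
\end{equation}
see~\cite[Section~2.1]{CF}. All these coefficients are admissible even when opinions coincide. Indeed, the vectors in~\eqref{eq:K} form a polytope, each vertex of which is the unique maximizer of a linear form $\langle c,\cdot\rangle$ with distinct $c_i$. That vertex is the limit of the right-hand side of~\eqref{eq:HK} at $x+\varepsilon c$ as $\varepsilon\downarrow0$.

From now on, solutions to~\eqref{eq:HK} are meant in this sense. By~\cite[Proposition~1 and Theorem~2]{CF}, they exist for all $t\ge0$, preserve strict inequalities between opinions, have a nonincreasing convex hull, and converge to equilibria. In particular, along each solution the agents can be sorted from left to right once and for all.

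\subsubsection*{Differential inclusions}
Consider a differential inclusion whose right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. We use two classical facts~\cite[Chapter~2]{AC}.
\begin{itemize}
\item \emph{Compactness.} Solutions exist for all $t\ge0$. A sequence of solutions with bounded initial conditions has a subsequence converging locally uniformly to a solution.
\item \emph{Kneser's theorem.} The set of points reached at a given time from a compact connected set of initial conditions is connected.
\end{itemize}
We write $y_+=\max\{y,0\}$. Recall that, almost everywhere, the derivative of a maximum or minimum of finitely many Lipschitz functions equals the derivative of each function attaining it. Differential inequalities are understood almost everywhere.

\section{Analysis and Results}

We begin with two elementary obstructions to splitting. We then prove the main lower bound, and finally state the matching construction and the resulting formula.

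\subsection{Forces and Basic Properties}

We call $\alpha_{ij}(x_j-x_i)$ the \emph{force} of $j$ on $i$. It has modulus at most~1 and points towards $j$. The forces inside a set of agents sum to zero.

\begin{proposition}[Basic properties]\label{prop:basic}
Consider a solution, with the agents sorted.
\begin{enumerate}[(i)]
\item {\rm(Gaps).} If $x_{k+1}-x_k>1$ at some time, this remains true afterwards. If $x_{k+1}-x_k\ge1$ at some time, this remains true along some continuation of the solution from that time.
\item {\rm(Majorities).} If $n$ agents have the same initial opinion and there are $h<n$ other agents, then these $n$ agents have the same limit.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) While the gap exceeds 1, we have $\dot x_k\le0\le\dot x_{k+1}$. For the second claim, let the two sides evolve separately; their convex hulls do not grow.

(ii) While the diameter $D$ of the $n$ agents is below 1, they all interact, so $\dot D\le-nD+h$. Hence $D\le h/n<1$ at all times, and the limit of $D$ is zero.
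\end{proof}

\subsection{Cohesion of Clusters}

In the rest of this section, the equilibrium has exactly two clusters $A$ and $B$, with sizes $n_A$, $n_B$ and values $x_A$, $x_B$. By symmetry we take $d=x_B-x_A\ge1$, and we let $N=n_A+n_B$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\nu=\min\{n_A,n_B\}$ and $\Lambda=\max\{n_A,n_B\}$. If $h\ge1$ agents are added and
$$75\,h^{4/3}\le\nu^2/\Lambda,$$
then no solution splits $A$ or $B$.
\end{theorem}

\begin{proof}
Put $H=h^{4/3}$. Any added agent starting at $x_A$ or $x_B$ is counted in that cluster. Since $h\le\Lambda/75$, the new sizes satisfy $73H\Lambda<\nu^2$, and at most $h$ agents lie outside $A\cup B$. With $\kappa=6H/\nu$ we have
$$h\le H\le\nu-1,\qquad\kappa<1,\qquad(\nu-1)\kappa\ge5H.$$
Fix a solution. Let $a_-\le a_+$ and $b_-\le b_+$ be the extreme opinions in $A$ and $B$, and let $D_A$, $D_B$ be the diameters. We work on the maximal interval $[0,t^*)$ on which $D_A,D_B<1$. The proof has four steps.

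\medskip\noindent\emph{i) A corrected left end.}
Let $A'$ be $A$ without its rightmost agent, and let $\bar a$ be the mean opinion of $A'$. Let $u_1\ge\dots\ge u_k$, with $k\le h$, be the opinions to the left of $A$. With $m=h^{2/3}$, define
$$\lambda_j=\frac{(n_A-1)\bar a+\sum_{i=1}^j(u_i+2+i/m)}{n_A-1+j},\qquad
\ell=\min\Big\{\max_{0\le j\le k}\lambda_j,\ a_-+\kappa\Big\}.$$
As $\lambda_0=\bar a$, we have $a_-\le\ell\le a_-+\kappa$. As $u_i\le\bar a$ and $2h+h^2/m\le3H$,
\begin{equation}\label{eq:lambda}
\lambda_j\le\bar a+3H/(n_A-1).
\end{equation}

\medskip\noindent\emph{ii) Its velocity.}
Let $\xi=a_+-\ell$, so that $-\kappa\le\xi\le D_A$. We claim that
\begin{gather}
\dot\ell\ge\tfrac12\xi-\kappa,\label{eq:claim1}\\
\dot\xi\le0\quad\text{whenever}\quad\xi>5\kappa\ \text{ and }\ b_--a_+>1.\label{eq:claim2}
\end{gather}

Suppose first that $\ell=\lambda_j=\max_i\lambda_i$. The numbers $Q_i=(n_A-1+i)(\lambda_i-\ell)$ satisfy $Q_i\le Q_j=0$ and $Q_i-Q_{i-1}=u_i+2+i/m-\ell$. Use $Q_j-Q_{i-1}\ge0$ for $1\le i\le j$, and $Q_{i'}-Q_j\le0$ for $i'>j$. Since the $u_i$ are sorted, we get
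$$u_i\ge\ell-2-\frac{i+j}{2m},\qquad u_{i'}\le\ell-2-\frac{j+1+i'}{2m}.$$
Thus $u_{i'}<a_--1$, so $u_{i'}$ exerts no force on $A$. Moreover $u_i-u_{i'}\ge(i'-i+1)/(2m)$, so $u_{i'}$ can act on $u_i$ only if $i'-i\le2m-1$. There are at most $2m^2=2H$ such pairs with $i\le j<i'$. The total force on $A'\cup\{u_1,\dots,u_j\}$ is therefore at least $(n_A-1)(a_+-\bar a)-2H$. Since $j\le n_A-1$ and $\bar a\le\ell$,
$$\dot\ell\ge\tfrac12(a_+-\bar a)-\frac{2H}{n_A-1}\ge\tfrac12\xi-\kappa.$$
Under the conditions in~\eqref{eq:claim2} this is positive, while
$\dot a_+\le h-(n_A-1)(a_+-\bar a)\le h-(n_A-1)\xi<0$.

Suppose instead that $\ell=a_-+\kappa\le\max_i\lambda_i$. Then~\eqref{eq:lambda} gives $(n_A-1)(\bar a-a_-)\ge2H$, whence
$$\dot\ell=\dot a_-\ge(n_A-1)(\bar a-a_-)+D_A-h\ge h+D_A.$$
This implies~\eqref{eq:claim1}. It also implies~\eqref{eq:claim2}, because $\dot a_+\le h$ when $b_--a_+>1$.

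\medskip\noindent\emph{iii) A Lyapunov function.}
The mirror construction for $B$ gives a corrected right end $r\in[b_+-\kappa,b_+]$. The quantity $\eta=r-b_-\ge-\kappa$ satisfies $\dot r\le-\frac12\eta+\kappa$ and the analogue of~\eqref{eq:claim2}. Let $Z=\min\{Z_1,Z_2\}$, where
$$Z_1=r-\ell-1-10\kappa,\qquad Z_2=(\xi-5\kappa)_++(\eta-5\kappa)_+.$$
Since $r-\ell=\xi+\eta+b_--a_+$, we have $Z_1\le Z_2$ whenever $b_--a_+\le1$.

Consider a time at which $Z>0$. If $Z=Z_1$, then $Z_2>0$, so $\xi+\eta>4\kappa$ and $\dot Z\le2\kappa-\frac12(\xi+\eta)<0$. If $Z=Z_2<Z_1$, then $b_--a_+>1$, and $\dot Z\le0$ by~\eqref{eq:claim2} and its analogue. As $Z(0)\le Z_2(0)=0$, we obtain $Z\le0$ throughout. Consequently,
\begin{equation}\label{eq:contact}
b_--a_+\le1\quad\Longrightarrow\quad b_+-a_-\le1+12\kappa.
\end{equation}

\medskip\noindent\emph{iv) Conclusion.}
By~\eqref{eq:contact}, the force of $B$ on the rightmost agent of $A$ never exceeds $n_B(1+12\kappa-D_A)$. Hence
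$\dot D_A\le-n_AD_A+h+n_B(1+12\kappa-D_A)$, and so
$$D_A\le\frac{n_B+12\kappa n_B+h}{n_A+n_B}.$$
This constant is below 1, because $12\kappa\Lambda+h\le73H\Lambda/\nu<\nu$. The same argument applies to $D_B$. Thus $t^*=\infty$, and both diameters have limits below 1, which must be zero.
\end{proof}

\subsection{Robustness against Splitting}

\begin{definition}[Splitting number]
For $n_A\ge2$, let $\sigma(n_A,n_B,d)$ be the least $h\ge1$ such that, for some initial opinions of $h$ added agents, some solution splits $A$.
\end{definition}

The next result, proved in the Appendix, shows that the exponent in Theorem~\ref{th:lower} cannot be improved.

\begin{theorem}[Construction]\label{th:upper}
If $2\le n_A\le n_B$, then
$$\sigma(n_A,n_B,d)\le\lceil d\rceil-1+4L^3,\qquad L=256+\big\lceil4(n_A^2/n_B)^{1/4}\big\rceil.$$
\end{theorem}

The two bounds combine into our main result.

\begin{theorem}[Order of the splitting number]\label{th:main}
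There are absolute constants $c,C>0$ such that, for all $n_A\ge2$, $n_B\ge1$ and $d\ge1$, we have $cR\le\sigma(n_A,n_B,d)\le CR$, where
$$R=\min\{d,n_A\}+(n_A-n_B)_++\Big(\frac{n_A^2}{N}\Big)^{3/4}.$$
\end{theorem}
\begin{proof}
We bound $\sigma$ from below by a multiple of each term. Fewer than $\lceil d\rceil-1$ added agents leave a gap larger than 1 between $A$ and $B$. In that case, Proposition~\ref{prop:basic} applied to the agents left of the gap shows that splitting needs $n_A$ of them. As $\sigma\ge1$, we get $\sigma\ge\frac12\min\{d,n_A\}$. Proposition~\ref{prop:basic}(ii) also gives $\sigma\ge n_A-n_B$. If $n_B<n_A/2$, this exceeds $\frac12(n_A^2/N)^{3/4}$. Otherwise $\nu^2/\Lambda\ge n_A^2/(4N)$, and Theorem~\ref{th:lower} gives $\sigma\ge(n_A^2/(300N))^{3/4}$.

For the upper bound, suppose first that $d\le n_A$. Add $(n_A-n_B)_+$ agents at $x_B$ and apply Theorem~\ref{th:upper}, noting that $\max\{n_A,n_B\}\ge N/2$. If $d>n_A$, add $n_A$ agents at $x_A+1$ and apply Theorem~\ref{th:upper} to $A$ and this new cluster. The construction then places all further agents to the left of $A$. Since $d-1>1$, cluster $B$ plays no role, and the total is $O(n_A)$.
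\end{proof}

\begin{corollary}[Splitting in large populations]\label{cor:large}
Fix $d\ge1$ and $\theta>0$, and let $N\to\infty$.
\begin{enumerate}[(i)]
\item $\sigma$ stays bounded if and only if $n_A=O(\sqrt N)$.
\item If $\theta N\le n_A\le n_B$, then $\sigma=\Theta(N^{3/4})$.
\item If $n_A>n_B$, then $0\le\sigma-(n_A-n_B)=O(N^{3/4})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Claims (i) and (ii) follow from Theorem~\ref{th:main}. For (iii), use Proposition~\ref{prop:basic}(ii), and apply Theorem~\ref{th:upper} after adding $n_A-n_B$ agents at $x_B$.
\end{proof}

In the same way, a consensus of $n\ge2$ agents can be split by $n+O(n^{3/4})$ added agents, and not by fewer than $n$. The fraction one half in Proposition~\ref{prop:basic}(ii) is therefore optimal.

\section{Krasovskii and Carath\'eodory Solutions}\label{sec:compare}

We now compare splitting with merging, and describe the scope of the results.

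\subsection{Sliding Mode Solutions}

Unlike splitting, merging has a cost that does not depend on the sizes. The following fact is also proved in the Appendix.

\begin{proposition}[Merging]\label{prop:merge}
For an equilibrium with two clusters at distance $d$, the least number of added agents for which some solution converges to consensus is $\lceil d\rceil-1$.
\end{proposition}

For one added agent the solution is explicit.

\begin{example}[Merging by sliding]\label{ex:merge}
Let $n_A\le n_B$ and $1<d\le2$, and add an agent $z$ at $x_B-1$. Put $\xi=z-x_A$ and $\zeta=x_B-z$. Give the links from $z$ to $A$ the coefficient 1, and those to $B$ the coefficient $n_A\xi/(n_B+1)\in[0,1]$. Then
$$\zeta\equiv1,\qquad\dot\xi=-\Big(1+\frac{n_A}{n_B+1}\Big)\xi.$$
When $\xi$ reaches a small value $\varepsilon$, raise the second coefficient to 1. Then $\zeta$ drops below 1 and $\xi+\zeta$ decays like $e^{-t}$. The sum falls below 1 within time $\varepsilon$, while $\xi$ is still $O(\varepsilon)$. Consensus follows.\qed
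\end{example}

In~\cite{CF} an equilibrium is called robust if, whichever single agent is added, no Krasovskii solution ends with fewer clusters. With this definition, \emph{an equilibrium is robust if and only if all distances between consecutive clusters exceed~2}. Sufficiency follows from Proposition~\ref{prop:basic}(i). For necessity, apply Example~\ref{ex:merge} to one pair and keep the other clusters at rest; a pair at distance 1 can merge directly.

For $n_A<n_B$, Theorem~3 of~\cite{CF} states instead a threshold that tends to $1+n_A/n_B$ in large populations. The discrepancy arises in the last case of its proof, where an agent at distance exactly 1 from $B$ is taken to feel the full attraction of $B$. This leaves out the sliding solution above.

\subsection{Other Solutions and Other Equilibria}

\begin{itemize}
\item \textbf{Notion of solution.} Our lower bounds cover Carath\'eodory solutions, which are Krasovskii solutions. The upper bound uses sliding modes, and we do not determine the splitting number for Carath\'eodory solutions alone. Proper solutions never split a cluster.

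\item \textbf{More clusters.} Splitting cannot be decided pair by pair. Take clusters of sizes $8k,2k,8k$ at $-1,0,1$, and let each half of the middle cluster interact with the other half and with one outer cluster. The distance $\zeta$ from a half to its outer cluster and the distance $\xi$ between the halves obey
$$\dot\zeta=k(\xi-9\zeta),\qquad\dot\xi=k(16\zeta-2\xi).$$
While $\xi\le1$ we have $e^{-9kt}\le\zeta\le1$ and $\xi\ge\frac{16}9(1-e^{-9kt})-2kt$, so $\xi$ reaches 1 before $kt=1/6$. Until then $7\zeta>1$, so $\xi+\zeta$ increases and the chosen interactions are admissible. The middle cluster thus splits with no added agent.
\end{itemize}

\appendix
\section{Proofs of Theorem~\ref{th:upper} and Proposition~\ref{prop:merge}}

We first bring the clusters into contact, and then pull them apart while $B$ holds one agent of $A$.

An \emph{atom} is a set of agents that share their opinion and their coefficients in~\eqref{eq:K}. Between atoms of sizes $k,k'$ at distance exactly 1, the total force, or \emph{tension}, can be given any value in $[0,kk']$. A \emph{rigid chain} is a sequence of atoms at unit distances moving with a common velocity. Suppose such a chain has $M$ agents and its rightmost atom receives a force $P\ge0$. Its velocity is then $P/M$, and a link with $M'$ agents on its left has tension $M'P/M$. The chain \emph{withstands} $P$ if all these tensions are admissible.

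In both stages, a set $G$ of $g$ agents interacts with one agent $z$ on its left:
\begin{equation}\label{eq:G}
\dot z=-P+\sum_{j\in G}\alpha_j(x_j-z),\qquad
\dot x_j=\sum_{i\in G}(x_i-x_j)+\alpha_j(z-x_j)\quad(j\in G),
\end{equation}
where $\alpha_j\in S(x_j-z)$ and $P\ge0$. Let $f_-$, $f_+$ and $\bar f$ be the least, greatest and mean opinions in $G$, and let $D=f_+-f_-$. While $z<f_-$ we have $\dot z\le g(\bar f-z)$ and $\dot f_-\ge g(\bar f-f_-)-(f_--z)$. Thus $\frac{d}{dt}(f_--z)\ge-(g+1)(f_--z)$, and $z<f_-$ is preserved. If $\alpha_-$ is the coefficient of a leftmost agent of $G$, then
\begin{equation}\label{eq:D}
\dot D\le-gD+\alpha_-(f_--z)\le-gD+1.
\end{equation}
We shall always have $D(0)\le1/g$, hence $D\le1/g$ at all times. Since $D=0$ when $g=1$, it follows that $D<1$, so the interactions inside $G$ agree with~\eqref{eq:K}.

\subsection*{Bringing the clusters into contact}

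\begin{lemma}\label{lem:absorb}
Let a rigid chain of $M$ agents end on the right with an atom of size $k$ at position $a$, and let it withstand all forces in $[0,k]$. Let $G$ satisfy $1<f_--a\le2$ and $D\le\varepsilon_0:=1/(32g^2M^2)$. Then one more agent $z$ can be placed in $[f_--1,a+1]$ so that, along some solution, the chain remains rigid, $z<f_-$, $\diam(G\cup\{z\})\to0$, and $z-a=1$ at arbitrarily large times.
\end{lemma}

\begin{proof}
Put $\xi=z-a$ and $u=\bar f-a$. Consider the auxiliary inclusion formed by~\eqref{eq:G} and
$$M\dot a=P,\qquad P\in kS(\xi)\xi.$$
It preserves $a<z<f_-$, because $\dot\xi\ge-2k\xi$, and it makes $u$ nonincreasing. A solution which enters one of the open sets
$$U_1=\{\xi>1\},\quad U_2=\{\xi<1,\ u<1+1/g\},\quad U_3=\{\xi<1,\ f_--z>1\}$$
never leaves it. Indeed, in $U_1$ we have $\dot\xi\ge0$. In $U_2$ we have $\dot\xi\le gu-(g+1)\xi$, which is negative for $\xi$ near 1. In $U_3$, $\xi$ decreases and $f_--z$ increases.

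Let $a_0$, $f_0$ be the given values of $a$, $f_-$. For small $\delta>0$, start the chain at $a_0+\delta$ and let $z(0)$ range over $[f_0-1-\delta,\,a_0+1+2\delta]$. The two endpoints give states in $U_3$ and $U_1$. By Kneser's theorem, some solution has $\xi(1/\delta)=1$. It avoids $U_1\cup U_2\cup U_3$ up to time $1/\delta$.

We show that this solution makes progress independent of $\delta$. Let $t_0=1/(8gM)$. On $[0,t_0]$, inequality~\eqref{eq:D} gives $gD\le1/(4M)$. Suppose that $3/2\le f_--a<2$ at a time in this interval. Then $\xi$ and $f_--z$ both lie in $[1/2,1]$, and one of them is below 1. If $\xi<1$, then $\dot a\ge1/(2M)$ and $\dot f_-\le gD$. If $f_--z<1$, then $\dot f_-\le gD-1/2$ and $\dot{\bar f}\le-1/(2g)$. In both cases $f_--a$ decreases and $\dot u\le-1/(2gM)$. As $f_--a<2$ initially, this stays true on $[0,t_0]$. Hence either $f_--a<3/2$ at some time, when $u<7/4$, or $u$ decreases by at least $t_0/(2gM)=2\varepsilon_0$. In both cases $u(t_0)\le2-\varepsilon_0$.

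Let $\delta\to0$. Compactness gives a solution with $a(0)=a_0$, $z(0)\in[f_0-1,a_0+1]$ and $u(t_0)<2$, which avoids the three open sets forever. At each time, either $\xi=1$ or $u\ge1+1/g$. Both imply $f_--a\ge1$, so no interaction has been omitted and we have a solution to~\eqref{eq:K}.

This solution converges to an equilibrium, so $D\to0$ and $\xi$ tends to 0 or 1. If $\xi\to0$, then $\lim u\ge1+1/g$ and the solution enters $U_3$, which is impossible. Thus $\xi\to1$. The limit of $\bar f-z=u-\xi$ is then below 1, hence zero. Finally, if $\xi<1$ at all large times, then eventually $\dot a\ge1/(2M)$, contradicting convergence.
\end{proof}

\begin{corollary}\label{cor:contact}
Let $A$ be the rightmost atom of a rigid chain which withstands all forces in $[0,n_A]$, and let $\varepsilon>0$. One can add $\lceil d\rceil-1$ agents between $A$ and $B$ so that some solution reaches the following state. The chain is intact, and the set $G$ formed by $B$ and these agents satisfies $D\le\varepsilon$ and $f_-=x_A+1$.
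\end{corollary}

\begin{proof}
There is nothing to prove if $d=1$. Otherwise let $q=\lceil d\rceil-1$, and extend the chain by single agents at $x_A+1,\dots,x_A+q-1$. A chain ending in a single agent withstands all forces in $[0,1]$, since no tension exceeds the applied force. Apply Lemma~\ref{lem:absorb} with $G=B$ to place the $q$-th agent. Stop at a large time at which $z-a=1$, and include $z$ in $G$.

If single agents remain in the chain, detach the last one. The shortened chain is at distance exactly 2 from $G$, so the detached agent occupies the only position allowed by the lemma. We may therefore repeat the argument until all $q$ agents belong to $G$. At each step we wait until the diameter is small enough for the next one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Fewer agents leave a gap larger than 1. Conversely, apply Corollary~\ref{cor:contact} to the chain consisting of $A$ alone. Then give the coefficient 1 to every link of length at most 1. For a time $O(\varepsilon)$, the velocity of $A$ is at least $1-O(\varepsilon)$ and the velocities in $G$ are at most $O(\varepsilon)$. All distances between $A$ and $G$ decrease, so this prescription defines a solution. For small $\varepsilon$ the total diameter falls below 1, and consensus follows.
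\end{proof}

\subsection*{Pulling the clusters apart}

Write $n=n_A$, with $2\le n\le n_B$, and take $L$ as in Theorem~\ref{th:upper}. To the left of $A$ we add a \emph{dumbbell}: atoms of sizes
$$L^3,\ \underbrace{L^2,\dots,L^2}_{L+1},\ L^3$$
at unit distances, the last one at $x_A-1$. It has at most $4L^3\le L^4$ agents. The chain formed by the dumbbell and $A$ withstands all forces in $[0,n]$: its speed is at most 1, so the tensions are at most $L^4$ inside the dumbbell and at most $n$ on the link to $A$.

Apply Corollary~\ref{cor:contact} and reset the time to zero. We take $\varepsilon$ small in terms of $n$, $g$ and $L$, on which the constants in $O(\varepsilon)$ may depend. Note that $g\ge n_B\ge n$.

Let $z$ now be one agent of $A$. Let $A'$ be the atom formed by the other $n-1$, at position $a$. Put $\xi=z-a$ and $\zeta=f_+-z$. By Proposition~\ref{prop:basic}(i), \emph{it suffices to find a solution along which $\xi$ reaches 1}.

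Let $y_0<\dots<y_L$ be the positions of the atoms of size $L^2$, and let $\rho_i=y_i-y_{i-1}$. We give these $L$ links the coefficient 1. The left heavy atom stays rigidly attached to $y_0$. The right heavy atom and $A'$ stay rigidly attached to $y_L$, so $a=y_L+2$. With $M_0=L^3+L^2$ and $M_1=M_0+n-1$, consider the auxiliary inclusion formed by~\eqref{eq:G} and
\begin{equation}\label{eq:dumbbell}
\begin{gathered}
M_0\dot y_0=L^4\rho_1,\qquad M_1\dot y_L=-L^4\rho_L+P,\\
\dot y_i=L^2(\rho_{i+1}-\rho_i)\quad(0<i<L),\\
P=\min\{(n-1)\xi_+,\ n-1,\ L^4/4\}.
\end{gathered}
\end{equation}
The truncation of $P$ will be inactive on the solution we select. Let $T=1/8$, $V=L^4/M_1\le L$, and $v=-\dot a$.

\begin{lemma}\label{lem:dumbbell}
Along every solution of the auxiliary inclusion, on $[0,T]$, we have $1/2<\rho_i\le1$ and $V/4\le v\le V$, and the three rigid links have admissible tensions.
\end{lemma}

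\begin{proof}
Let $\Delta$ be minus the Laplacian matrix of the path on $\{1,\dots,L\}$, and let $e_i$ be the coordinate vectors. The deficits $\delta_i=1-\rho_i$ solve
$$\dot\delta=L^2\Delta\delta+\dot y_0\,e_1+v\,e_L,\qquad\delta(0)=0.$$
The matrices $e^{tL^2\Delta}$ are nonnegative. While all $\rho_i\ge1/2$, both sources are nonnegative, so $\delta\ge0$. Then $\rho_i\le1$ and both sources are at most $L$. The equation with both sources equal to $L$ has the nonnegative solution $L^{-2}(i-\frac{L+1}2)^2+2t$, which is below $1/2$ on $[0,T]$. Comparison gives $\rho_i>1/2$ throughout, and the bounds on $v$ follow.

From left to right, the three tensions are $L^3\dot y_0$, $L^4\rho_L-L^2v$ and $(n-1)v+P$. The first two lie in $[0,L^4]$, and the admissible maximum is $L^5$. The third lies in $[0,(n-1)(L+1)]$, and the admissible maximum is $(n-1)L^3$.
\end{proof}

In particular, nonconsecutive atoms are more than 1 apart. Also $\xi>0$ on $(0,T]$, because $\dot\xi\ge v-(n-1)\xi_+$. Thus $z$ need not interact with the dumbbell.

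\begin{lemma}\label{lem:hold}
Some solution of the auxiliary inclusion satisfies $\zeta\ge1$ and $f_--a\ge1$ on $[0,T]$, and $\zeta(T)=1$.
\end{lemma}

\begin{proof}
We begin with two properties of all solutions. When $\zeta<1$, all $\alpha_j$ equal 1, so $\dot\zeta=-(g+1)\zeta+P$. As $P<g+1$, the inequality $\zeta<1$ persists once it holds. Next, \eqref{eq:G} and~\eqref{eq:D} give
$$\frac{d}{dt}(\xi-D)\ge v-P+gD\ge\frac V4-(n-1)(\xi-D).$$
Hence $\xi\ge D$ on $[\tau,T]$, where $\tau=4\varepsilon/V$.

On $[0,\tau]$, link $z$ to just one leftmost agent of $G$, with coefficient $\frac12(g(\bar f-f_-)+P)$. This number is nonnegative and $O(\varepsilon)$, because $\xi$ and $D$ are $O(\varepsilon)$. The chosen agent remains leftmost and $f_--z\equiv1$, so the choice is admissible.

From the state at time $\tau$, consider two continuations. In the first, all $\alpha_j$ vanish. Then $f_-$ is nondecreasing and $z$ strictly decreases, so $\zeta(T)>1$. In the second, set $\alpha_j=1$ whenever $x_j-z\le1$. For a time $O(\varepsilon)$ we have $\dot z\ge1-O(\varepsilon)$ and $\dot x_j\le O(\varepsilon)$. All the distances $x_j-z$ decrease, so this defines a solution, and $\zeta$ falls below 1 within time $O(\varepsilon)$. Therefore $\zeta(T)<1$.

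By Kneser's theorem, some continuation has $\zeta(T)=1$. By the first property, it has $\zeta\ge1$ throughout. Finally, $f_--a=\xi+1\ge1$ on $[0,\tau]$, and $f_--a=\xi+\zeta-D\ge1$ on $[\tau,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take the solution from Lemma~\ref{lem:hold}. Since $f_+$ is nonincreasing,
\begin{equation}\label{eq:xi}
\xi=f_+-a-\zeta\le\varepsilon+Vt.
\end{equation}
Thus $(n-1)\xi\le(n-1)\varepsilon+L^4/8\le L^4/4$. As long as $\xi\le1$, we therefore have $P=(n-1)\xi$, and the two lemmas show that we have a solution to~\eqref{eq:K}. If $\xi$ reaches 1 by time $T$, we are done. Assume it does not.

The mean $w$ of $G\cup\{z\}$ satisfies $\dot w=-P/(g+1)\ge-\xi$. Moreover $w(0)\ge a(0)+\frac g{g+1}$, and $w(T)\le z(T)+\frac g{g+1}$ because $\zeta(T)=1$. Hence $z(T)\ge a(0)-\int_0^T\xi\,dt$. By~\eqref{eq:xi} and $v\ge V/4$,
$$\xi(T)\ge\frac V{32}-\frac V{128}-\frac\varepsilon8\ge\frac V{64}.$$
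In particular $V<64\le L/4$. Since $V\ge L^4/(n+2L^3)\ge\min\{L^4/(2n),L/4\}$, it follows that $V\ge L^4/(2n)$. As $L^4\ge384+256n^2/n_B$, we obtain
$$\xi(T)\ge\frac{L^4}{128n}\ge\frac3n+\frac{2n}{n_B}.$$

At time $T$, drop the link between $A'$ and the dumbbell. The latter evolves by itself and never passes $a(T)-1$. Set all $\alpha_j=1$. While $\xi<1$, we have
$$0\le\dot a=\xi\le1,\qquad\dot\zeta=-(g+1)\zeta+(n-1)\xi,\qquad\dot f_+\ge-gD-\zeta\ge-2.$$
Hence, for $0<t\le1/n$, at time $T+t$,
$$\zeta<1,\qquad\zeta\le e^{-n_Bt}+\frac n{n_B},\qquad f_+-a\ge1+\xi(T)-3t\ge1+\frac{2n}{n_B}.$$
As $D\le1/n_B$, the atom $A'$ stays out of the range of $G$, so this continuation solves~\eqref{eq:K}. If $\xi$ remained below 1 until $T+1/n$, at that time we would have
$$\xi=f_+-a-\zeta\ge1+\frac n{n_B}-e^{-n_B/n}>1,$$
a contradiction. Thus $\xi$ reaches 1, and $A$ is split using at most $\lceil d\rceil-1+4L^3$ added agents.
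\end{proof}

\end{document}
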